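# The strong Bernstein-von Mises phenomenon in Gaussian white noise beyond Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leahu (2011) determined when a diagonal Gaussian prior satisfies the Bernstein-von Mises (BvM) statement in total variation in the Gaussian white noise model. We solve this problem for all product priors with non-degenerate factors, at every parameter, without density, smoothness or tail assumptions. The squared Hellinger BvM error is bounded above and below by an explicit series which measures how far the prior is from being flat. For priors with arbitrary dependence, we show that the prior mass of the set where a BvM statement with white noise limit can hold equals the limiting affinity between the prior and its translates by the noise. Finally, every infinite-dimensional prior on $\ell^2$ violates the BvM statement at every $\theta\in\ell^2$, with expected total variation error at least $1/2$.

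**AMS subject classifications:** Primary 62G20, 62F15; secondary 60G30, 28C20.

**Keywords and phrases:** Nonparametric Bernstein-von Mises Theorem, total variation, non-conjugate priors.

## Introduction

In a regular parametric model, the Bayesian and the frequentist laws of the estimation error merge in total variation. This is the Bernstein-von Mises (BvM) Theorem. We ask for which priors it remains true in the Gaussian white noise model

$$X=\theta+\sigma_n\varepsilon, \tag{1}$$

where $\theta\in\mathbb R^\infty$, the $\varepsilon_k$ are independent standard normal variables and $\sigma_n\downarrow0$. Let $\vartheta$ be distributed according to a prior $\pi$, let $\hat\vartheta$ be the posterior mean and put $\Delta:=\hat\vartheta-\vartheta$. The question is whether

$$\|\mathfrak L_n(\Delta|X)-\mathfrak L_n(\Delta|\theta)\|_V\to0\quad\text{in }\mathbb P_\theta\text{-probability}. \tag{2}$$

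Cox [6] and Freedman [9] gave negative answers for Gaussian priors on $\ell^2$. Leahu [12, Lemma 2 and Theorem 2] settled the case $\pi=\bigotimes_k\mathcal N(0;\tau_k^2)$. There (2) holds if and only if $\sum_k(1+\theta_k^2)\tau_k^{-4}<\infty$, and then both laws approach that of the noise. It holds for $\pi$-almost all $\theta$ if and only if $\sum_k\tau_k^{-2}<\infty$.

As Castillo and Nickl [4] point out, these results depend on conjugacy. Non-conjugate priors were subsequently treated by replacing total variation with weak convergence in a larger space [4, 5, 14], or by passing to real functionals; see [15] for recent bounds. Other work concerns models of growing dimension or controlled effective dimension [3, 10, 17]. To our knowledge, [12] has remained the only characterization of (2) for the full sequence. We extend its pointwise, almost sure and negative parts as follows.

- For **every product prior** with non-degenerate factors and **every** $\theta$, (2) holds if and only if an explicit series $K_\theta(\sigma)$ tends to zero with $\sigma$. This follows from two-sided bounds valid at each noise level. In particular, the two laws in (2) cannot merge unless both become Gaussian (Theorem 1).
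- For **every prior on $\mathbb R^\infty$**, the distance between the posterior and $\mathcal N(X;\sigma_n^2I)$ tends to $0$ or to $1$ at almost every $\theta$. We compute the prior probability of the first alternative and show that no other centering improves it (Theorem 2).
- For **every prior on $\ell^2$** which is not carried by a finite-dimensional affine subspace, (2) fails at **every** $\theta\in\ell^2$ (Theorem 3).

The main difficulty is necessity in the first result. Neither law in (2) is explicit, and an estimate for one coordinate can be summed over infinitely many coordinates only if it is linear in the squared Hellinger distance and uniform over all priors. Lemma 2 is such an estimate.

Section 1 recalls the classical results we use. Section 2 treats product priors and Section 3 treats dependent ones. Two technical lemmas are stated in Section 4 (Appendix), and Section 5 contains the proofs.

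## Notations and conventions

We write $\phi_\sigma$ for the density of $\mathcal N(0;\sigma^2)$, $\phi:=\phi_1$, and $Z$ for a standard normal variable, with distribution function $\Phi$. The law of $\sigma\varepsilon$ is $\gamma_\sigma$, and that of $\theta+\sigma\varepsilon$ is $\mathbb P_\theta=\mathcal N(\theta;\sigma^2I)$. The law of $\vartheta+y$ is $\pi^y$. For probability measures $P,Q$,

$$\mathcal A(P,Q):=\int\sqrt{dP\,dQ},\qquad\|P-Q\|_H^2:=1-\mathcal A(P,Q),\qquad\|P-Q\|_V:=\sup_B|P(B)-Q(B)|,$$

so that $\|P-Q\|_H^2\le\|P-Q\|_V\le\sqrt2\|P-Q\|_H$. The largest measure below both $P$ and $Q$ is $P\wedge Q$. If $M$ is a measure on pairs, $M^*$ is its image under exchange of the two components. Positive constants $c,C$ may change from line to line.

An estimator is a Borel map $T:\mathbb R^\infty\to\mathbb R^\infty$. Given $T$, we denote by $\mathfrak L(\Delta|X)$ the posterior law of $T(X)-\vartheta$ and by $\mathfrak L(\Delta|\theta)$ the law of $T(X)-\theta$ under $\mathbb P_\theta$. Unless stated otherwise, $T$ is the posterior mean. A subscript $n$ indicates the noise level $\sigma_n$.

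## 1. Preliminary results on affinities and merging

Let $P,Q$ be probability measures on a countable product of Polish spaces, and let $\mathcal F_n$ be generated by the first $n$ coordinates. By martingale convergence, $\mathcal A(P,Q)$ is the limit of the affinities of the restrictions of $P$ and $Q$ to $\mathcal F_n$. The following special case is due to Kakutani [11].

**Product Theorem:** $\mathcal A(\bigotimes_kP_k,\bigotimes_kQ_k)=\prod_k\mathcal A(P_k,Q_k)$.

For dependent priors we rely on a theorem of Blackwell and Dubins [2].

**Merging Theorem:** If $Q\ll P$, then the regular conditional distributions satisfy $\|Q(\cdot|\mathcal F_n)-P(\cdot|\mathcal F_n)\|_V\to0$, $Q$-a.s.

## 2. Product priors

**Definition.** The *BvM statement* holds at $\theta$ if (2) is true. The *efficient BvM statement* holds at $\theta$ if

$$\mathbb E_\theta\|\mathfrak L_n(\Delta|X)-\gamma_{\sigma_n}\|_V+\|\mathfrak L_n(\Delta|\theta)-\gamma_{\sigma_n}\|_V\to0. \tag{3}$$

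In this section $\pi=\bigotimes_k\pi_k$, where each $\pi_k$ is a probability measure on $\mathbb R$ other than a point mass. As in [12], the posterior is defined for all data as the product of the one-dimensional posteriors. These have moments of all orders, so $\hat\vartheta$ always exists.

### 2.1. The flatness of a one-dimensional prior

Let $\mu=p\,dt+\mu^s$ be the Lebesgue decomposition of a probability measure on $\mathbb R$. Define

$$\kappa_\sigma(\mu,x):=1-\frac{(\phi_\sigma*\sqrt p)(x)^2}{(\phi_\sigma*\mu)(x)}\in(0,1]. \tag{4}$$

With $\rho_\omega:=(\sqrt{\omega p}-1)^2dt+\omega\mu^s$, minimizing a quadratic in $\sqrt\omega$ shows that

$$\kappa_\sigma(\mu,x)=\min_{\omega\ge0}\int\phi_\sigma(t-x)\,\rho_\omega(dt). \tag{5}$$

Thus $\kappa_\sigma$ is a squared Hellinger distance between Lebesgue measure and the best multiple of $\mu$, taken in a Gaussian window around $x$. Comparing the windows in (5) gives

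$$\kappa_s(\mu,x)\le\frac\sigma s\,\kappa_\sigma(\mu,x)\quad(s\le\sigma),\qquad\kappa_\sigma(\mu,y)\le2e^{(x-y)^2/(4\sigma^2)}\kappa_{2\sigma}(\mu,x). \tag{6}$$

Let $\Pi_x(dt)\propto\phi_\sigma(x-t)\mu(dt)$ be the posterior. Its squared affinity with $\mathcal N(x;\sigma^2)$ is $1-\kappa_\sigma(\mu,x)$, hence

$$\tfrac12\kappa_\sigma(\mu,x)\le\|\Pi_x-\mathcal N(x;\sigma^2)\|_H^2\le\kappa_\sigma(\mu,x). \tag{7}$$

Let $m(x)$ be the mean of $\Pi_x$ and let $Q_x$ be the law of $m(x)-t$ under $\Pi_x(dt)$. For a real $\theta$ and $X\sim\mathcal N(\theta;\sigma^2)$, let $\nu$ be the law of $m(X)-\theta$. Then $Q_X$ and $\nu$ are the one-dimensional versions of the laws in (2).

**Lemma 1.** *There is an absolute constant $C$ such that, for all $\mu$, $\theta$ and $\sigma$,*

$$\mathbb E\|Q_X-\mathcal N(0;\sigma^2)\|_H^2+\|\nu-\mathcal N(0;\sigma^2)\|_H^2\le C\kappa_{2\sigma}(\mu,\theta).$$

The converse needs only that $Q_X$ and $\nu$ be close to each other.

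**Lemma 2.** *There is an absolute constant $C$ such that, for all $\theta$, $\sigma$ and all $\mu$ other than point masses,*

$$\kappa_{\sigma/2}(\mu,\theta)\le C\,\mathbb E\|Q_X-\nu\|_H^2.$$

The proof starts from the classical observation that a constant posterior variance forces a linear posterior mean and a Gaussian posterior. See [1] for related stability questions.

### 2.2. The BvM statement

For $\theta\in\mathbb R^\infty$ put

$$K_\theta(\sigma):=\sum_{k\ge1}\kappa_\sigma(\pi_k,\theta_k)\in(0,\infty].$$

At noise level $\sigma$ we consider three errors:

$$\begin{aligned}
D_1&:=\mathbb E_\theta\|\mathfrak L(\Delta|X)-\mathfrak L(\Delta|\theta)\|_H^2,\\
D_2&:=\mathbb E_\theta\|\mathfrak L(\Delta|X)-\gamma_\sigma\|_H^2+\|\mathfrak L(\Delta|\theta)-\gamma_\sigma\|_H^2,\\
D_3&:=\mathbb E_\theta\|\mathfrak L(\vartheta|X)-\mathcal N(X;\sigma^2I)\|_H^2.
\end{aligned}$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every product prior without point mass factors, every $\theta\in\mathbb R^\infty$ and every $\sigma>0$,*

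$$c\min\{1,K_\theta(\sigma/2)\}\le D_i\le CK_\theta(2\sigma),\qquad i=1,2,3. \tag{8}$$

*If $\inf_n\sigma_{n+1}/\sigma_n>0$, for instance if $\sigma_n^2=1/n$, the following are therefore equivalent:*

(i) *$K_\theta(\sigma)\to0$ as $\sigma\to0$.*

(ii) *The BvM statement holds at $\theta$.*

(iii) *The efficient BvM statement holds at $\theta$.*

(iv) *$\|\mathfrak L_n(\vartheta|X)-\mathcal N(X;\sigma_n^2I)\|_V\to0$ in $\mathbb P_\theta$-probability.*

For $\mu=\mathcal N(0;\tau^2)$ and $u:=\sigma^2/\tau^2$ one finds

$$\kappa_\sigma(\mu,x)=1-\frac{2\sqrt{1+u}}{2+u}\exp\left[-\frac{x^2u^2}{2\sigma^2(1+u)(2+u)}\right].$$

This is within constant factors of $\min\{1,(\sigma^4+\sigma^2x^2)/\tau^4\}$. Hence (8) recovers the criterion of [12], for any sequence $\sigma_n\downarrow0$, together with the exact order of the error.

In the corollaries below we assume $\inf_n\sigma_{n+1}/\sigma_n>0$.

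**Corollary 1.**

(i) *Let $\pi_k$ have density $\tau_k^{-1}g(\cdot/\tau_k)$, where $g$ is bounded, continuous and positive, and $g(t)=g(0)-b|t|^\alpha+o(|t|^\alpha)$ as $t\to0$, with $b\neq0$ and $\alpha>0$. Then the BvM statement holds at a given $\theta\in\ell^\infty$ if and only if $\sum_k\tau_k^{-2\alpha}<\infty$.*

(ii) *Let $\pi_k$ be uniform on $[-\tau_k,\tau_k]$. Then the BvM statement holds at $\theta$ if and only if $|\theta_k|<\tau_k$ for all $k$ and $\sum_ke^{-L(\tau_k-|\theta_k|)^2}<\infty$ for some $L>0$.*

(iii) *Let $\pi$ be any prior as in Theorem 1 and let $\pi_k[\theta_k-r_k,\theta_k+r_k]\ge1/2$ for all $k$. If the BvM statement holds at $\theta$, then $\sum_ke^{-Lr_k^2}<\infty$ for some $L>0$.*

### 2.3. Conclusions and remarks

Gaussian priors with increasing scales need $\tau_k\gg k^{1/4}$. This threshold comes from the curvature of the Gaussian density at its mode. By Corollary 1 (ii), uniform priors with scales of order $\sqrt{\log k}$ suffice. By (iii), no product prior works with widths $o(\sqrt{\log k})$.

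Since the constants in (8) are absolute, the bounds also apply to priors and parameters which change with $n$. The constant $c$ comes from a compactness argument and is not explicit.

## 3. Priors with arbitrary dependence

Now $\pi$ is any Borel probability measure on $\mathbb R^\infty$. We fix Borel versions of the posteriors. The conclusions do not depend on this choice.

### 3.1. The almost sure BvM statement

For dependent priors, (2) may hold for trivial reasons. For example, if all coordinates of $\vartheta$ are equal, then $X$ determines $\vartheta$ and $\Delta=0$. We therefore study the efficient statement (3), and allow any estimator. The relevant quantity is the average affinity between the prior and its translates by the noise,

$$A(\sigma):=\int\mathcal A(\pi,\pi^y)\,\gamma_\sigma(dy).$$

It is non-increasing by Lemma 3 (Appendix), so the limit $A(0+)$ exists.

**Theorem 2.** *For every prior $\pi$ and every sequence $\sigma_n\downarrow0$ there is a Borel set $\Theta_\pi$ with*

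$$\pi(\Theta_\pi)=A(0+)$$

*and with the following properties.*

(i) *For $\pi$-almost all $\theta$, the distance $\|\mathfrak L_n(\vartheta|X)-\mathcal N(X;\sigma_n^2I)\|_V$ converges in $\mathbb P_\theta$-probability to $0$ if $\theta\in\Theta_\pi$, and to $1$ otherwise. In particular, the efficient BvM statement with $T(X)=X$ holds $\pi$-a.e. on $\Theta_\pi$.*

(ii) *For any sequence of estimators, the efficient BvM statement fails $\pi$-a.e. outside $\Theta_\pi$.*

*Hence the efficient BvM statement holds $\pi$-a.s. for some sequence of estimators if and only if $A(0+)=1$. This is the case if, for some $\sigma>0$, $\pi\ll\pi^y$ for $\gamma_\sigma$-almost all $y$.*

The link between approximate invariance of proper priors and convergence to an invariant posterior goes back to Stone [18], for groups with a Haar measure. Our proof uses time reversal of Brownian motion, in the spirit of Föllmer [8], and the Merging Theorem.

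For product priors, Theorem 1 transfers the result to the original statement (2) with the posterior mean. For $\mu=p\,dt+\mu^s$ put

$$J_\sigma(\mu):=1-\iint\sqrt{p(s)p(t)}\,\phi_\sigma(s-t)\,ds\,dt.$$

**Corollary 2.** *Let $\pi$ be as in Theorem 1. The set of parameters at which the BvM statement holds has prior mass*

$$\prod_k\big(1-\pi_k^s(\mathbb R)\big)\quad\text{if }\sum_kJ_1(\pi_k)<\infty,\qquad\text{and }0\text{ otherwise}.$$

*If $\pi_k$ has density $\tau_k^{-1}g(\cdot/\tau_k)$ and $g$ has finite Fisher information, i.e., $\sqrt g\in H^1(\mathbb R)$, the series converges if and only if $\sum_k\tau_k^{-2}<\infty$. If $\pi_k$ is uniform on $[-\tau_k,\tau_k]$, it converges if and only if $\sum_k\tau_k^{-1}<\infty$.*

The role of the Fisher information here parallels its role in Shepp's theorem on translates of product measures [16].

### 3.2. Priors on $\ell^2$

The next result concerns (2) itself. No limit law is prescribed.

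**Theorem 3.** *Let $\pi(\ell^2)=1$ and assume one of the following:*

(a) *$T$ is the posterior mean and $\pi$ is not carried by a finite-dimensional affine subspace;*

(b) *$T$ is any estimator and, for every $d$, the first $d$ coordinates of $\vartheta$ have a joint Lebesgue density.*

*Then, for every $\theta\in\ell^2$ and every $\sigma>0$,*

$$\mathbb E_\theta\|\mathfrak L(\Delta|X)-\mathfrak L(\Delta|\theta)\|_V\ge\tfrac12.$$

The restriction in (a) cannot be dropped, by the parametric BvM Theorem. The obstruction is related to the non-existence of quasi-invariant measures on infinite-dimensional spaces [7, 13].

### 3.3. Conclusions and remarks

For scale families, Corollaries 1 and 2 give the following necessary and sufficient conditions. The first row is the case treated in [12].

| Density $g$ | BvM at $\theta\in\ell^2$ | BvM $\pi$-a.s. |
|---|---|---|
| Gaussian | $\sum\tau_k^{-4}<\infty$ | $\sum\tau_k^{-2}<\infty$ |
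| Student, Cauchy | $\sum\tau_k^{-4}<\infty$ | $\sum\tau_k^{-2}<\infty$ |
| $\propto\exp(-\lvert t\rvert^\alpha)$, $\alpha>1/2$ | $\sum\tau_k^{-2\alpha}<\infty$ | $\sum\tau_k^{-2}<\infty$ |
| Uniform on $[-1,1]$ | all $\lvert\theta_k\rvert<\tau_k$, and $\sum e^{-L\tau_k^2}<\infty$ for some $L$ | $\sum\tau_k^{-1}<\infty$ |

For Gaussian priors the almost sure statement is the more demanding of the two. This is not so in general: with $\alpha=3/4$ and $\tau_k=k^{3/5}$, the BvM statement holds $\pi$-a.s. but at no point of $\ell^2$.

In [12], the condition $\sum\tau_k^{-2}<\infty$ is interpreted as quasi-invariance of the prior under the noise. Theorem 2 shows that this property is sufficient for the almost sure efficient statement, whatever the prior. Uniform priors show that it is not necessary.

## 4. Appendix

Let $\Gamma_\sigma$ be the law of $(\vartheta,\vartheta+\sigma\varepsilon)$. Let $p_{[d]}$ be the density of the absolutely continuous part of the law of $(\vartheta_1,\dots,\vartheta_d)$. A hat denotes the unitary Fourier transform.

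**Lemma 3.** *For every prior,*

$$A(\sigma)=\mathcal A(\Gamma_\sigma,\Gamma_\sigma^*)=\lim_{d\to\infty}\int_{\mathbb R^d}e^{-\sigma^2|\xi|^2/2}\,\big|\widehat{\sqrt{p_{[d]}}}(\xi)\big|^2d\xi.$$

*In particular, $A$ is non-increasing, and $A(\sigma)=\prod_k(1-J_\sigma(\pi_k))$ for product priors.*

Call a law on $\mathbb R^\infty$ *infinitely diffuse* if, for every $d$, its conditional distribution given the first $d$ coordinates is almost surely non-atomic. This property is preserved by translations and by reflection. It also passes to any absolutely continuous law, because conditioning preserves absolute continuity.

**Lemma 4.** *Let $U_1,U_2,U_3$ be random elements of $\mathbb R^\infty$ with $U_1+U_2+U_3=0$. Suppose that the joint law of any two of them is absolutely continuous with respect to a product of two probability measures. Then none of the $U_i$ has an infinitely diffuse law.*

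## 5. Proofs of the results

In the first two proofs an affine change of variables reduces us to $\theta=0$ and $\sigma=1$. If $\mu$ is not a point mass, then $m'(x)$, the variance of $\Pi_x$, is positive. Hence $\nu$ has a density $q$, with

$$q(m(x))\,m'(x)=\phi(x). \tag{9}$$

**Proof of Lemma 1.** Put $\epsilon^2:=\kappa_2(\mu,0)$. We may assume that $\epsilon$ is smaller than a suitable absolute constant. The minimizer $\omega$ in (5) is then positive. Put $f:=\omega\,\phi*\mu$, so that $m(x)=x+f'(x)/f(x)$.

Let $w(x):=e^{x^2/8}$. For $i=0,1,2$ we have

$$|\phi^{(i)}(x-t)|\le Ce^{-(x-t)^2/4}\le Cw(x)^2\phi_2(t).$$

Also, $|\omega\mu-dt|\le2|\sqrt{\omega p}-1|\,dt+\rho_\omega$ as measures. The Cauchy-Schwarz inequality and (5) give

$$|f(x)-1|+|f'(x)|+|f''(x)|\le C\big(\epsilon w(x)+\epsilon^2w(x)^2\big).$$

Fix a small absolute constant $c_0$ and define $r$ by $\epsilon(1+r)w(r)=c_0$. For small $\epsilon$ we have $r\ge2$. On $I:=[-r,r]$ it follows that $f\ge1/2$ and

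$$|m(x)-x|+|m'(x)-1|\le C\epsilon w(x)\le\tfrac12. \tag{10}$$

Moreover,

$$\mathbb P\{|Z|>r-1\}\le C(1+r)^{-2}w(r)^{-2}\le C\epsilon^2. \tag{11}$$

For $x\in I$, the triangle inequality together with (6), (7) and (10) yields

$$\|Q_x-\mathcal N(0;1)\|_H^2\le2\kappa_1(\mu,x)+\tfrac14(m(x)-x)^2\le C\epsilon^2w(x)^2.$$

Since $\mathbb Ew(Z)^2<\infty$, this and (11) bound the first term of the lemma.

For the second term, note that $m(I)\supset[1-r,r-1]$. By (11), the complement of $m(I)$ has mass at most $C\epsilon^2$ under both $\nu$ and $\mathcal N(0;1)$. By (9),

$$\int_{m(I)}(\sqrt q-\sqrt\phi)^2=\int_I\left(1-\sqrt{\frac{\phi(m(x))m'(x)}{\phi(x)}}\right)^2\phi(x)\,dx.$$

By (10), the logarithm of the ratio under the root is at most $C\epsilon(1+|x|)w(x)\le Cc_0$ in absolute value. So the integral is at most $C\epsilon^2\,\mathbb E[(1+|Z|)^2w(Z)^2]\le C\epsilon^2$. $\square$

**Proof of Lemma 2.** Put $d(x):=\|Q_x-\nu\|_H$ and $\eta^2:=\mathbb E\,d(Z)^2$. If the lemma is false, there are priors $\mu_j$ with $\kappa_{1/2}(\mu_j,0)>j\eta_j^2$. In particular $\eta_j\to0$. We obtain a contradiction by showing that $\kappa_{1/2}(\mu_j,0)=O(\eta_j^2)$ along a subsequence.

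We drop the index $j$. Limits and $O$-symbols refer to $j\to\infty$. Passing to a subsequence, we may assume that $d(x)\to0$ for almost every $x$.

*Step 1: identification of the limit.* Write $\Pi_x(dt)=e^{xt}\Pi_0(dt)/M(x)$, so that $m=(\log M)'$. We have $\Pi_x(-\infty,0]=Q_x[m(x),\infty)$ and $\nu[m(x),\infty)=\Phi(-x)$. Therefore

$$\Pi_x(-\infty,0]\to\Phi(-x)\quad\text{for almost every }x. \tag{12}$$

For $x>0$ we have $M(x)\Pi_x(-\infty,0]\le1$, and for $x<0$ we have $M(x)\Pi_x(0,\infty)\le1$. Thus $M(x)$ stays bounded for almost every $x$, and by convexity for every $x$.

Along a further subsequence, $\Pi_0$ therefore converges weakly to some $\bar\Pi_0$, and $M$ converges with all its derivatives, locally uniformly, to the moment generating function of $\bar\Pi_0$. Let $\bar m$, $\bar Q_x$, $\bar\nu$ be built from $\bar\Pi_0$ in the same way as $m$, $Q_x$, $\nu$ are built from $\Pi_0$. Then $Q_x\to\bar Q_x$ and $\nu\to\bar\nu$ weakly, so $\bar Q_x=\bar\nu$ for almost every $x$.

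It follows that the variance $\bar m'(x)$ of $\bar Q_x$ is a constant $\bar v$, and hence $\bar\nu=\mathcal N(\bar m(0);\bar v^2)$. As $\bar Q_x$ has mean $0$ and variance $\bar v$, we get $\bar m(0)=0$ and $\bar v\in\{0,1\}$.

If $\bar v=0$, then $\bar\Pi_0$ is the point mass at $0$, and for every $x$

$$2\|\Pi_x-\Pi_0\|_V=\int|e^{xt}/M(x)-1|\,\Pi_0(dt)\to0.$$

This contradicts (12). So $\bar v=1$. Consequently $M(x)\to e^{x^2/2}$, $m(x)\to x$ and $m'(x)\to1$ locally uniformly, and the fourth moments of $Q_x$ are locally uniformly bounded.

*Step 2: a linear estimate on a bounded interval.* Choose $x_1\in[-2,-1]$ and $x_2\in[1,2]$, depending on $j$, with $d(x_i)=O(\eta)$. Put $v:=m'(x_1)$ and $b:=m(0)$, so that $v\to1$. On $I:=[-12,12]$, the Cauchy-Schwarz inequality and the bound on fourth moments give

$$|m'(x)-v|=\left|\int u^2\,(Q_x-Q_{x_1})(du)\right|\le C\big(d(x)+d(x_1)\big).$$

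Hence

$$\|m'-v\|_{L^2(I)}=O(\eta),\qquad\sup_{x\in I}|m(x)-b-vx|=O(\eta). \tag{13}$$

By (9) and (13),

$$\int_{m(I)}\Big(\sqrt{q(u)}-\sqrt{\phi_v(u-b)}\Big)^2du=\int_I\left(\sqrt{\phi(x)}-\sqrt{\phi\Big(\frac{m(x)-b}v\Big)\frac{m'(x)}v}\right)^2dx=O(\eta^2). \tag{14}$$

Let $\psi_i$ be the square root of the density of the absolutely continuous part of $\Pi_{x_i}$. Since $\nu$ is absolutely continuous,

$$\big\|\psi_i-\sqrt{q(m(x_i)-\cdot)}\big\|_{L^2(\mathbb R)}^2+\Pi_{x_i}^s(\mathbb R)=2d(x_i)^2=O(\eta^2). \tag{15}$$

Eventually $m(I)\supset[-11,11]$ and $|m(x_i)|\le3$. So (13)–(15) imply

$$\big\|\psi_i-\sqrt{\phi_v(\cdot-vx_i)}\big\|_{L^2[-8,8]}=O(\eta),\qquad i=1,2. \tag{16}$$

Put $a:=x_2-x_1\in[2,4]$, $\lambda:=\sqrt{M(x_1)/M(x_2)}$ and $\lambda_0:=e^{(x_1^2-x_2^2)/4}$. By Step 1, both $\lambda$ and $\lambda_0$ eventually lie in $[1/3,3]$. We have the identities

$$\psi_2(t)=\lambda e^{at/2}\psi_1(t),\qquad\sqrt{\phi_v(t-vx_2)}=\lambda_0e^{at/(2v)}\sqrt{\phi_v(t-vx_1)}. \tag{17}$$

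With (16), they show that $\lambda e^{at/2}-\lambda_0e^{at/(2v)}$ is $O(\eta)$ in $L^2[-1,1]$. Both functions are bounded away from zero there, so their logarithms also differ by $O(\eta)$ in $L^2[-1,1]$. These logarithms are affine in $t$. Comparing coefficients gives

$$v=1+O(\eta),\qquad\lambda=\lambda_0+O(\eta). \tag{18}$$

Thus, with $g:=\sqrt{\phi(\cdot-x_1)}$ and $h:=\psi_1-g$,

$$\|h\|_{L^2[-8,8]}=O(\eta). \tag{19}$$

*Step 3: the tails.* Let $s:=m(x_2)-m(x_1)$. By (13) and (18), $s=a+O(\eta)$, so eventually $s\le5$. By (15) and (17),

$$\big\|\psi_1(t-s)-\lambda e^{at/2}\psi_1(t)\big\|_{L^2(dt)}=O(\eta).$$

The same estimate holds for $g$, by (18) and the identity $\lambda e^{at/2}g(t)=(\lambda/\lambda_0)g(t-a)$. Subtracting,

$$\big\|h(t-s)-\lambda e^{at/2}h(t)\big\|_{L^2(dt)}=O(\eta).$$

The multiplier $\lambda e^{at/2}$ exceeds $6$ for $t>3$ and is below $1/6$ for $t<-3$. Restricting the last estimate to these two half-lines gives

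$$\|h\|_{L^2(3,\infty)}\le\tfrac16\|h\|_{L^2(\mathbb R)}+O(\eta),\qquad\|h\|_{L^2(-\infty,-8)}\le\tfrac16\|h\|_{L^2(\mathbb R)}+O(\eta).$$

Adding (19), we get $\|h\|_{L^2(\mathbb R)}\le\frac13\|h\|_{L^2(\mathbb R)}+O(\eta)$, so $\|h\|_{L^2(\mathbb R)}=O(\eta)$. Finally, by (6), (7) and (15),

$$\kappa_{1/2}(\mu,0)\le2e^4\kappa_1(\mu,x_1)\le2e^4\big(\|h\|_{L^2(\mathbb R)}^2+\Pi_{x_1}^s(\mathbb R)\big)=O(\eta^2).$$

This is the required contradiction. $\square$

**Proof of Theorem 1.** All the measures involved are products, and the $X_k$ are independent under $\mathbb P_\theta$. By the Product Theorem, each of the four terms in $D_1,D_2,D_3$ equals $1-\prod_k(1-\delta_k)$, where $\delta_k$ is the corresponding term for the $k$-th coordinate. Note that

$$\tfrac12\min\Big\{1,\sum_k\delta_k\Big\}\le1-\prod_k(1-\delta_k)\le\sum_k\delta_k.$$

Lemma 1 gives the upper bound for $D_2$, and Lemma 2 gives the lower bound for $D_1$. Since $D_1\le2D_2$, (8) follows for $i=1,2$. For $i=3$, use (7) and take expectations in the following consequence of (6):

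$$\tfrac12e^{-Z^2}\kappa_{\sigma/2}(\pi_k,\theta_k)\le\kappa_\sigma(\pi_k,\theta_k+\sigma Z)\le2e^{Z^2/4}\kappa_{2\sigma}(\pi_k,\theta_k).$$

Statements (ii), (iii) and (iv) mean that $D_1$, $D_2$ and $D_3$, respectively, tend to zero along $\sigma_n$. By (8), each follows from (i), and each implies $K_\theta(\sigma_n/2)\to0$. For $\sigma_{n+1}\le2\sigma\le\sigma_n$, (6) gives $K_\theta(\sigma)\le(\sigma_n/\sigma_{n+1})K_\theta(\sigma_n/2)$. This yields (i). $\square$

**Proof of Corollary 1.** We begin with (iii). Fix $\sigma$ with $K_\theta(\sigma)<\infty$. For a given $k$, put $r:=\max\{r_k,1\}$, and let $E$ and $F$ be the intervals centered at $\theta_k$ with radii $r$ and $8r$. Let $\omega$ be the minimizer in (5) and put $z^2:=\rho_\omega(F)$. Minkowski's inequality and $\pi_k(F)\le2\pi_k(E)$ give

$$4\sqrt r-z\le\sqrt{\omega\pi_k(F)}\le\sqrt{2\omega\pi_k(E)}\le2\sqrt r+\sqrt2\,z.$$

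So $z^2\ge1/2$, and $\kappa_\sigma(\pi_k,\theta_k)\ge\frac12\phi_\sigma(8r)$. Summing over $k$ proves (iii).

For (i), either condition implies $\tau_k\to\infty$; for the BvM statement this follows from (iii). With $Y_k:=\theta_k+\sigma Z$,

$$\kappa_\sigma(\pi_k,\theta_k)=\frac{\operatorname{Var}\sqrt{g(Y_k/\tau_k)}}{\mathbb E\,g(Y_k/\tau_k)},$$

which tends to $0$ with $\sigma$ for each $k$. The functions $\tau^\alpha(\sqrt{g(y/\tau)}-\sqrt{g(0)})$ are bounded in absolute value by $C|y|^\alpha$. As $\tau\to\infty$ they converge locally uniformly to $-b|y|^\alpha/(2\sqrt{g(0)})$. Hence, as $k\to\infty$ and uniformly in $\sigma\le1$,

$$\tau_k^{2\alpha}\kappa_\sigma(\pi_k,\theta_k)=\frac{b^2}{4g(0)^2}\operatorname{Var}|Y_k|^\alpha+o(1).$$

Since $\theta$ is bounded, these variances are bounded above uniformly in $k$ and $\sigma\le1$. For fixed $\sigma$ they are also bounded away from zero. If $\sum\tau_k^{-2\alpha}=\infty$, then $K_\theta(\sigma)=\infty$ for all $\sigma\le1$. Otherwise $K_\theta(\sigma)\to0$ by dominated convergence.

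For (ii), formula (4) reads $\kappa_\sigma(\pi_k,\theta_k)=\mathbb P\{|Y_k|>\tau_k\}$. This lies between $\Phi(-(\tau_k-|\theta_k|)/\sigma)$ and twice that value. The claim follows from dominated convergence and the bounds $ce^{-x^2}\le\Phi(-x)\le e^{-x^2/2}$, valid for $x\ge0$. $\square$

**Proof of Theorem 2.** Let $W$ be a sequence of independent Brownian motions, independent of $\vartheta$, and put $X^n:=\vartheta+W(\sigma_n^2)$. Let $P$ be the law of $(X^n)_{n\ge1}$, and let $\mathcal F_n$ be generated by $X^1,\dots,X^n$. Then $\vartheta=\lim_nX^n$ coordinatewise. By independence of increments, the conditional law of $\vartheta$ given $\mathcal F_n$ is the posterior $\mathfrak L_n(\vartheta|X^n)$. Define

$$G_n(x):=\mathcal A\big(\mathfrak L_n(\vartheta|x),\mathcal N(x;\sigma_n^2I)\big),\qquad\Theta_\pi:=\{\theta:\ G_n(\theta+W(\sigma_n^2))\to1\text{ a.s.}\}.$$

For fixed $\theta$, this convergence is a tail event of the independent increments $W(\sigma_n^2)-W(\sigma_{n+1}^2)$. By Kolmogorov's zero-one law,

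$$\{G_n(X^n)\to1\}=\{\vartheta\in\Theta_\pi\}\quad P\text{-a.s.} \tag{20}$$

*Step 1: time reversal.* Fix $N$. Let $\tilde P$ be the law of a sequence whose first $N$ terms are distributed as under $P$, and which continues as

$$X^n=X^N+W'(\sigma_N^2-\sigma_n^2),\qquad n>N,$$

with an independent copy $W'$ of $W$. Under $\tilde P$, the limit $\vartheta$ has conditional law $\mathcal N(X^n;\sigma_n^2I)$ given $\mathcal F_n$, for all $n\ge N$.

Let $\Gamma=\Gamma_{\sigma_N}$ and $\tilde\Gamma$ be the laws of $(\vartheta,X^N)$ under $P$ and $\tilde P$. Let $L_N=L_N(\vartheta,X^N)$ be the density with respect to $\Gamma$ of the absolutely continuous part of $\tilde\Gamma$.

Given $(\vartheta,X^N)$, the sequence has the same conditional law under $P$ and $\tilde P$. Indeed, the earlier terms arise from $X^N$ by adding independent Brownian increments, and the later terms follow a Brownian bridge from $X^N$ to $\vartheta$. Hence $\tilde P\ge L_NP$.

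Unless $L_N=0$ a.s., the normalization of $L_NP$ is therefore absolutely continuous with respect to both $P$ and $\tilde P$. Applying the Merging Theorem twice, we find that $G_n(X^n)\to1$, $P$-a.s. on $\{L_N>0\}$. By (20),

$$\{L_N>0\}\subset\{\vartheta\in\Theta_\pi\}\quad P\text{-a.s., for every }N. \tag{21}$$

*Step 2: proof of (i).* Since $\Gamma$ and $\tilde\Gamma$ have the same second marginal, $G_N(X^N)=\mathbb E[\sqrt{L_N}|\mathcal F_N]$ and $\mathbb E[L_N|\mathcal F_N]\le1$. By the Cauchy-Schwarz inequality, (21) and martingale convergence,

$$G_N(X^N)^2\le P\{\vartheta\in\Theta_\pi|\mathcal F_N\}\to\mathbf 1\{\vartheta\in\Theta_\pi\}\quad\text{a.s.}$$

Together with (20), this shows that $G_n(X^n)\to\mathbf 1\{\vartheta\in\Theta_\pi\}$ a.s. Fubini's theorem gives (i).

*Step 3: $A(0+)\le\pi(\Theta_\pi)$.* Keep $N$ fixed and put $R:=\Gamma\wedge\Gamma^*$. Under both $\Gamma^*$ and $\tilde\Gamma$, the first component has conditional law $\mathcal N(x;\sigma_N^2I)$ given the second component $x$.

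Let $F$ be $\tilde\Gamma$-null. Its sections are null for this conditional law, except when $x$ lies in a set $U$ which is null for the law of $X^N$. Then

$$R(F)\le\Gamma\{x\in U\}+\Gamma^*(F\cap\{x\notin U\})=0.$$

So $R\ll\tilde\Gamma$ and $R\ll\Gamma$, which implies that $R$ is carried by $\{L_N>0\}$. By (21) and the symmetry of $R$, it is carried by $\Theta_\pi\times\Theta_\pi$. The same holds for the equivalent measure $\sqrt{d\Gamma\,d\Gamma^*}$. Lemma 3 and the Cauchy-Schwarz inequality now give $A(\sigma_N)\le\pi(\Theta_\pi)$ for every $N$.

*Step 4: the reverse inequality and (ii).* Suppose that (3) holds, for estimators $T_n$, at all points of a Borel set $B$. Denote the left side of (3) by $e_n(\theta)$. Given $X^n$, draw $\vartheta'$ from the posterior, independently of $\vartheta$. The law $\Lambda_n$ of $(\vartheta,\vartheta')$ is symmetric.

Given $\vartheta=\theta$, the law of $(T_n(X^n)-\theta,\,T_n(X^n)-\vartheta')$ is within $e_n(\theta)$ of $\gamma_{\sigma_n}\otimes\gamma_{\sigma_n}$ in total variation. So the law of $\vartheta'$ is within $e_n(\theta)$ of $\mathcal N(\theta;2\sigma_n^2I)$. By dominated convergence, the restrictions of $\Lambda_n$ and $\Gamma_{\sqrt2\sigma_n}$ to $B\times\mathbb R^\infty$ differ by $o(1)$ in total variation. Moreover,

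$$\Lambda_n(B\times B^c)=\mathbb E\big[P\{\vartheta\in B|\mathcal F_n\}\,P\{\vartheta\notin B|\mathcal F_n\}\big]\to0.$$

Thus the restriction of $\Gamma_{\sqrt2\sigma_n}$ to $B\times\mathbb R^\infty$ is within $o(1)$ of a symmetric measure.

We apply this to $\Theta_\pi$, with $T_n(X)=X$. We also apply it, for arbitrary estimators, to the Borel set $B$ of all $\theta\notin\Theta_\pi$ at which (3) holds. Adding the two conclusions, the restriction $S_n$ of $\Gamma_{\sqrt2\sigma_n}$ to $(\Theta_\pi\cup B)\times\mathbb R^\infty$ satisfies $S_n-S_n^*\to0$ in total variation. By Lemma 3, $A(\sqrt2\sigma_n)$ is at least the mass of $S_n\wedge S_n^*$. Therefore

$$A(0+)\ge\pi(\Theta_\pi)+\pi(B).$$

With Step 3, this proves $\pi(\Theta_\pi)=A(0+)$ and $\pi(B)=0$.

Finally, suppose that $\pi\ll\pi^y$ for $\gamma_\sigma$-almost all $y$. Then $\Gamma_\sigma\ll\Gamma_\sigma^*$, by the disintegration in the proof of Lemma 3. Apply Step 3 to a sequence with $\sigma_1=\sigma$ and $N=1$. Now $R$ is equivalent to $\Gamma_\sigma$, so $A(0+)=\pi(\Theta_\pi)=1$. $\square$

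**Proof of Corollary 2.** By Theorem 1 and Theorem 2 (i), the set in question has mass $A(0+)$. By Lemma 3, this equals $\lim_{\sigma\to0}\prod_k(1-J_\sigma(\pi_k))$. Plancherel's formula gives

$$J_\sigma(\mu)=\mu^s(\mathbb R)+\int(1-e^{-\sigma^2\xi^2/2})\,|\widehat{\sqrt p}(\xi)|^2d\xi. \tag{22}$$

Hence $\sigma^2J_1\le J_\sigma\le J_1$ for $\sigma\le1$, and $J_\sigma(\mu)\to\mu^s(\mathbb R)$ as $\sigma\to0$. If $\sum_kJ_1(\pi_k)=\infty$, the product vanishes for all $\sigma\le1$. Otherwise dominated convergence gives the stated limit.

For a scale family, $J_1(\pi_k)=J_{1/\tau_k}(g\,dt)$. If $\sqrt g\in H^1$, this is of order $\min\{1,\tau_k^{-2}\}$ by (22). In the uniform case, $J_1(\pi_k)=\mathbb E\min\{1,|Z|/(2\tau_k)\}$, which is of order $\min\{1,\tau_k^{-1}\}$. $\square$

**Proof of Theorem 3.** By the Cameron-Martin Theorem, the measures $\mathbb P_t$, $t\in\ell^2$, are equivalent, with likelihood $\exp[\sigma^{-2}\sum_k(t_kx_k-t_k^2/2)]$ relative to $\mathbb P_0$. So the posterior is $\mathbb P_\theta$-a.s. equivalent to $\pi$. Let $\lambda$ be the law of $T(X)$ under $\mathbb P_\theta$.

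*Step 1: if the expected distance is below $1/2$, then neither $\lambda$ nor $\pi$ is infinitely diffuse.* Draw $X\sim\mathbb P_\theta$, and then draw $\vartheta'$ from the posterior. Let $M$ be the law of

$$(Y,Y'):=\big(T(X),\,T(X)-\vartheta'+\theta\big).$$

Conditioning on $X$ shows that

$$\|M-\lambda\otimes\lambda\|_V\le\mathbb E_\theta\|\mathfrak L(\Delta|X)-\mathfrak L(\Delta|\theta)\|_V<\tfrac12.$$

So $R_0:=M\wedge(\lambda\otimes\lambda)$ has mass larger than $1/2$. Both $R_0$ and $R_0^*$ lie below the probability measure $\lambda\otimes\lambda$, hence $R_0\wedge R_0^*\neq0$. Its normalization $R$ is symmetric, and is absolutely continuous with respect to both $M$ and $\lambda\otimes\lambda$.

Under $M$, the pair $(Y,Y-Y')=(T(X),\vartheta'-\theta)$ has a law which is absolutely continuous with respect to $\lambda\otimes\pi^{-\theta}$. The same is then true under $R$. By symmetry, it is also true of $(Y',Y'-Y)$ under $R$.

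Thus Lemma 4 applies under $R$ to $(Y,-Y',Y'-Y)$. The laws of $Y$ and $Y-Y'$ under $R$ are absolutely continuous with respect to $\lambda$ and $\pi^{-\theta}$, respectively. So neither $\lambda$ nor $\pi$ is infinitely diffuse.

In case (b), $\pi$ is infinitely diffuse, and the theorem follows.

*Step 2: in case (a), $\lambda$ is infinitely diffuse.* Let $\pi_{[d]}$ be the law of $(\vartheta_1,\dots,\vartheta_d)$, and let $V_d\subset\mathbb R^d$ be the affine hull of its support. Each $V_{d+1}$ projects onto $V_d$. If the dimensions were bounded, the projective limit of the $V_d$ would be a finite-dimensional affine subspace carrying $\pi$. Hence $\dim V_d\to\infty$.

For almost every $(x_k)_{k>d}$, the posterior law of the first $d$ coordinates is proportional to

$$\exp\Big[\sigma^{-2}\sum_{k\le d}(t_kx_k-t_k^2/2)\Big]\mu(dt),$$

where $\mu$ is a finite measure, equivalent to $\pi_{[d]}$, which depends only on $(x_k)_{k>d}$. Its mean exists and is a smooth $V_d$-valued function of $(x_1,\dots,x_d)$. The Jacobian is $\sigma^{-2}$ times the posterior covariance matrix, which has rank $\dim V_d$.

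This map is therefore a submersion into $V_d$, so preimages of Lebesgue null sets are null. It follows that $(\hat\vartheta_1,\dots,\hat\vartheta_d)$ has a Lebesgue density on $V_d$.

Given $d$, choose $d'>d$ with $\dim V_{d'}>\dim V_d$. Conditionally on its first $d$ coordinates, $(\hat\vartheta_1,\dots,\hat\vartheta_{d'})$ has a density on an affine space of positive dimension. So it has no atoms, as required. $\square$

**Proof of Lemma 3.** Under the bijection $(t,x)\mapsto(t,y)$ with $y:=t-x$, the measures $\Gamma_\sigma$ and $\Gamma_\sigma^*$ become $\pi(dt)\gamma_\sigma(dy)$ and $\pi^y(dt)\gamma_\sigma(dy)$. This gives the first equality.

The restrictions of $\Gamma_\sigma$ and $\Gamma_\sigma^*$ to the first $d$ coordinates are

$$\phi_\sigma^{\otimes d}(t-x)\,\pi_{[d]}(dt)\,dx\qquad\text{and}\qquad\phi_\sigma^{\otimes d}(t-x)\,dt\,\pi_{[d]}(dx).$$

In each of them, the contribution of the singular part of $\pi_{[d]}$ is singular to the other measure. Their affinity is therefore

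$$\iint\sqrt{p_{[d]}(t)\,p_{[d]}(x)}\;\phi_\sigma^{\otimes d}(t-x)\,dt\,dx.$$

For a product prior this equals $\prod_{k\le d}(1-J_\sigma(\pi_k))$. Now apply Plancherel's formula and let $d\to\infty$. $\square$

**Proof of Lemma 4.** A joint law with a density relative to a product measure is carried by the product of the sets where its marginal densities are positive. So each $\mathfrak L(U_i,U_j)$, $i\neq j$, is absolutely continuous with respect to $\mathfrak L(U_i)\otimes\mathfrak L(U_j)$.

Since the sum is zero, the first $d$ coordinates of any two of the variables generate the same $\sigma$-field $\mathcal F_d$. Let $\beta_i^d$ be the conditional law of $U_i$ given its own first $d$ coordinates. By the Merging Theorem, almost surely

$$\|\mathfrak L(U_i,U_j|\mathcal F_d)-\beta_i^d\otimes\beta_j^d\|_V\to0,\qquad i\ne j.$$

Suppose that $\mathfrak L(U_1)$, say, is infinitely diffuse. Fix a typical sample point and a large $d$. We obtain laws $\beta_1,\beta_2,\beta_3$, with $\beta_1$ non-atomic, and a law on triples with zero sum whose pair marginals are within $1/20$ of $\beta_i\otimes\beta_j$ in total variation.

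For a finitely supported sequence $\xi$, let $b_i(\xi)$ be the modulus of the characteristic function of $\beta_i$ at $\xi$. The zero-sum relation gives

$$b_k(\xi)\le b_i(\xi)b_j(\xi)+\tfrac15,\qquad\{i,j,k\}=\{1,2,3\}.$$

The smallest of the three numbers $b_i(\xi)$ cannot equal $1/2$. If it did, the larger of the other two, say $b_k$, would satisfy $b_k\le b_k/2+1/5$, and so $b_k\le2/5<1/2$. Since $b_i(0)=1$, continuity along rays shows that $b_1(\xi)>1/2$ for all $\xi$.

Let $V,V'$ be independent with law $\beta_1$. Averaging $b_1^2$ over $\xi\sim\mathcal N(0;L^2I_l)$ gives

$$\mathbb E\exp\Big[-\frac{L^2}2\sum_{k\le l}(V_k-V_k')^2\Big]\ge\frac14.$$

Letting $L\to\infty$ and then $l\to\infty$, we get $\mathbb P\{V=V'\}\ge1/4$. This is impossible, because $\beta_1$ has no atoms. $\square$

## References

[1] BARNES, L. and DYTSO, A. *Functional uniqueness and stability of Gaussian priors in optimal L1 estimation*, arXiv:2511.16864, 2025.

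[2] BLACKWELL, D. and DUBINS, L. *Merging of opinions with increasing information*, Annals of Mathematical Statistics 33, pp. 882–886, 1962.

[3] BONTEMPS, D. *Bernstein-von Mises theorems for Gaussian regression with increasing number of regressors*, Annals of Statistics 39(5), pp. 2557–2584, 2011.

[4] CASTILLO, I. and NICKL, R. *Nonparametric Bernstein-von Mises theorems in Gaussian white noise*, Annals of Statistics 41(4), pp. 1999–2028, 2013.

[5] CASTILLO, I. and NICKL, R. *On the Bernstein-von Mises phenomenon for nonparametric Bayes procedures*, Annals of Statistics 42(5), pp. 1941–1969, 2014.

[6] COX, D. *An analysis of Bayesian inference for nonparametric regression*, Annals of Statistics 21(2), pp. 903–923, 1993.

[7] FELDMAN, J. *Nonexistence of quasi-invariant measures on infinite-dimensional linear spaces*, Proceedings of the American Mathematical Society 17, pp. 142–146, 1966.

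[8] FÖLLMER, H. *Time reversal on Wiener space*, Lecture Notes in Mathematics 1158, Springer, pp. 119–129, 1986.

[9] FREEDMAN, D. *On the Bernstein-von Mises theorem with infinite-dimensional parameters*, Annals of Statistics 27(4), pp. 1119–1140, 1999.

[10] JOHNSTONE, I. M. *High dimensional Bernstein-von Mises: simple examples*, IMS Collections 6, pp. 87–98, 2010.

[11] KAKUTANI, S. *On equivalence of infinite product measures*, Annals of Mathematics 49, pp. 214–224, 1948.

[12] LEAHU, H. *On the Bernstein-von Mises phenomenon in the Gaussian white noise model*, Electronic Journal of Statistics 5, pp. 373–404, 2011.

[13] OKAZAKI, Y. and TAKAHASHI, Y. *The structure of the quasi-invariant set of a linear measure*, Publications of RIMS, Kyoto University 27, pp. 141–148, 1991.

[14] RAY, K. *Adaptive Bernstein-von Mises theorems in Gaussian white noise*, Annals of Statistics 45(6), pp. 2511–2536, 2017.

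[15] ROSA, P. *Semiparametric Bernstein-von Mises theorems from Stein's method*, arXiv:2609.37939, 2026.

[16] SHEPP, L. A. *Distinguishing a sequence of random variables from a translate of itself*, Annals of Mathematical Statistics 36, pp. 1107–1112, 1965.

[17] SPOKOINY, V. and PANOV, M. *Accuracy of Gaussian approximation in nonparametric Bernstein-von Mises theorem*, arXiv:1910.06028, 2019.

[18] STONE, M. *Necessary and sufficient condition for convergence in probability to invariant posterior distributions*, Annals of Mathematical Statistics 41(4), pp. 1349–1353, 1970.
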